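# Rate-Optimal Contextual Ranking and Selection with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual ranking and selection (CR&S) divides a simulation budget among $k$ designs and $m$ contexts in order to find the best design in every context. Du, Gao and Chen proved that a sequential algorithm converges to the rate-optimal allocation when all outputs are independent, and left common random numbers (CRN) as an open problem. We extend their convergence theorem to CRN with an arbitrary unknown positive definite covariance matrix, optimizing over all ways of sharing random numbers among designs and contexts. This problem has exponentially many variables. We determine its value to within a factor of two by a spectral formula, and construct an explicit allocation, a mixture of determinantal point processes, that achieves half of the optimal rate in polynomial time. Guaranteeing any larger fraction is NP-hard. Our sequential algorithm converges almost surely to the exact optimum when planning time is unrestricted, and to at least half of it with polynomial-time planning. For independent outputs, both versions recover the conclusion of the earlier theorem. The gain over every allocation that selects by sample means can be of order $mk$, the largest order possible.

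Keywords: simulation optimization, contextual ranking and selection, common random numbers, OCBA, determinantal point processes, convergence rate.

## 1 Introduction

Stochastic simulation lets a decision maker compare designs that cannot be evaluated analytically. Replications are expensive, and ranking and selection (R&S) studies how to spend them. In personalized applications the best design also depends on a context, such as the characteristics of a patient, so one budget must serve many selection problems.

Du et al. (2022) formulated this task as CR&S. They showed that three measures of false selection share one rate function, and characterized the allocation that maximizes it. Their main result, Theorem 4, states that a sequential algorithm with estimated means and variances satisfies the optimality conditions in the limit, almost surely.

That theorem assumes independence across designs and contexts. A simulator can instead run several design–context pairs on the same random seed. In their concluding section, Du et al. ask for the rate functions that arise under such common random numbers, and for the allocations that optimize them.

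CRN changes the problem in two ways. First, an allocation must say which pairs share each seed, which gives $2^{mk}-1$ variables in place of $mk$. Second, sample means are no longer efficient, because a heavily simulated pair reveals part of the noise in every pair that shares its seeds.

We make four contributions.

First, we derive the rate function of any seed-sharing plan and show that no consistent selection rule improves on it (Theorem 1).

Second, we prove that the optimal rate lies between $1/(4\gamma^2)$ and $1/(2\gamma^2)$, where $\gamma$ is the largest trace of the square root of a weighted covariance matrix. The lower bound comes from explicit plans that can be computed and sampled in polynomial time (Theorem 2).

Third, we prove that this factor of two is the exact limit of efficient computation, even for two designs (Theorem 3).

Last, we extend the convergence theorem of Du et al. to unknown covariance matrices (Theorem 4). Like theirs, our theorem concerns the allocation that the algorithm learns. It does not give the error exponent of the adaptive run itself; see Remark 2.

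## 2 Related Literature

One stream of work learns the large-deviations allocation of Glynn and Juneja (2004) sequentially. It includes Chen and Ryzhov (2019, 2023) for one context and Du et al. (2022, 2024) for several. These results assume independent sampling. Goldberger (2026) and Li and Wan (2026) show that the optimal static rate is in general not the error exponent of an adaptive procedure.

A second stream uses correlation. The closest work is Fu et al. (2007), who optimize the replication counts under CRN for one context, with selection by sample means. Chick and Inoue (2001) and Görder and Kolonko (2019) give Bayesian procedures for CRN. Saad et al. (2023) bound the fixed-confidence sample complexity through the variances of pairwise differences. To our knowledge, no earlier work approximates the best rate over all seed-sharing plans within a constant factor in polynomial time, or determines the best such factor.

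We borrow several tools.

- Least squares over groups of jointly evaluated models, and its allocation problem, appear in Schaden and Ullmann (2020). Croci et al. (2023) give a semidefinite formulation, with one variable per group.
- The trace bound in Theorem 2(a) is analogous to the singular value bound of Li and Miklau (2013).
- Identity (8) is in Mutný et al. (2020). Our step is to integrate it over a scale parameter, which turns the trace bound into a feasible simulation plan.
- Iteration (6) is a normalized form of one used by Denisov et al. (2022). We analyze it by the averaging argument of Cohen et al. (2019).
- Reductions from Label Cover to sparse linear algebra go back to Arora et al. (1997).

Section 3 sets out the model. Sections 4–6 treat the rate function, the allocation rule and the algorithm. Section 7 gives examples and Section 8 concludes. The proofs of the theorems are in the appendices.

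## 3 Preliminaries

There are $k\ge2$ designs and $m$ contexts $\mathbf x_1,\dots,\mathbf x_m$, each context having positive probability. A *pair* is $u=(i,j)$, and there are $p=mk$ pairs. Seed $l$ determines a vector $Y_l=y+\epsilon_l\in\mathbb R^p$ of potential outputs. The best design $i^*(\mathbf x_j)$ minimizes $y_{i,j}$.

**ASSUMPTION 1.** Each context has exactly one best design.

**ASSUMPTION 2.** The vectors $\epsilon_l$ are independent across seeds and have law $N(0,\Sigma)$, with $\Sigma$ positive definite.

The setting of Theorem 4 of Du et al. (2022) is that of diagonal $\Sigma$.

A *block* is a nonempty set $S$ of pairs. Running it on a seed reveals those coordinates of $Y_l$ and costs $|S|$ replications. A *plan* is a vector $\alpha=(\alpha_S)\ge0$ with $\sum_S|S|\alpha_S=1$. With budget $n$, it runs block $S$ on $\lfloor n\alpha_S\rfloor$ seeds of its own. The budget share of pair $u$ is $\alpha_u=\sum_{S\ni u}\alpha_S$. Independent sampling uses only singleton blocks, and the usual form of CRN uses nested blocks.

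A *comparison* is $e=(i,j)$ with $i\ne i^*(\mathbf x_j)$. The set $\mathcal E$ of comparisons has $q=m(k-1)$ elements. With $\mathbf 1_u$ denoting a coordinate vector, put
$$\Delta_e=y_{i,j}-y_{i^*(\mathbf x_j),j},\qquad c_e=\big(\mathbf 1_{i,j}-\mathbf 1_{i^*(\mathbf x_j),j}\big)/\Delta_e .$$
The $c_e$ are linearly independent, and $c_e^\top y=1$.

For a matrix $X$, let $[X_S^{-1}]$ be the inverse of its principal submatrix on $S$, padded with zeros. Define $J_S=[\Sigma_S^{-1}]$ and $J(\alpha)=\sum_S\alpha_SJ_S$. If seed $l$ is run on block $S_l$, the generalized least squares estimator is
$$\hat y=\Big(\sum_lJ_{S_l}\Big)^{-1}\sum_lJ_{S_l}Y_l. \tag{1}$$
It uses only observed coordinates. For diagonal $\Sigma$ it is the vector of sample means.

## 4 Rate Function of the Objective Measures

Following Du et al. (2022), let $\mathrm{PFS}_E$ and $\mathrm{PFS}_M$ be the expectation and the maximum, over contexts, of the probability of false selection. Let $\mathrm{PFS}_A$ be the probability of a false selection in at least one context. Define
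$$R(\alpha)=\min_{e\in\mathcal E}\ \min_{z:\,c_e^\top z=1}\tfrac12z^\top J(\alpha)z=\min_{e\in\mathcal E}\frac1{2c_e^\top J(\alpha)^{-1}c_e}. \tag{2}$$
The second expression applies when all shares $\alpha_u$ are positive. Otherwise $R(\alpha)=0$.

**THEOREM 1.** *Let Assumptions 1–2 hold, and fix a plan with positive shares. If each context selects the design minimizing (1), then $\frac1n\log\mathrm{PFS}\to-R(\alpha)$ for all three measures. Any selection rule that is consistent at every mean vector satisfying Assumption 1 has $\liminf\frac1n\log\mathrm{PFS}\ge-R(\alpha)$.*

The first expression in (2) shows that $R$ is concave. Moreover,
$$\frac{\operatorname{diag}(\alpha_u)}{\lambda_{\max}(\Sigma)}\preceq J(\alpha)\preceq\frac{\operatorname{diag}(\alpha_u)}{\lambda_{\min}(\Sigma)}. \tag{3}$$
Taking $z$ along a coordinate axis gives $R(\alpha)\le C\min_u\alpha_u$, with $C$ depending only on $(y,\Sigma)$. Hence $R$ is continuous on the set of plans, and Lipschitz where the shares are bounded away from zero.

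## 5 Rate-Optimal Budget Allocation Rule

Let $R^*=\max_\alpha R(\alpha)$. For a family $\mathcal B$ of blocks containing all singletons, let $R_{\mathcal B}$ be the maximum over plans supported on $\mathcal B$. It is the value of the semidefinite program
$$\max\ z\quad\text{s.t.}\quad \sum_{S\in\mathcal B}\alpha_SJ_S\succeq2z\,c_ec_e^\top\ \ (e\in\mathcal E),\qquad\sum_{S\in\mathcal B}|S|\alpha_S=1,\qquad\alpha\ge0. \tag{4}$$
With singletons only, this is the problem of Du et al., whose value we call $R_{\rm ind}$. With all blocks it has $2^p-1$ allocation variables. We now construct a plan that avoids this enumeration.

Let $K$ be the positive definite $q\times q$ matrix with entries $K_{ee'}=c_e^\top\Sigma c_{e'}$. For a probability vector $w$ on $\mathcal E$, set
$$M(w)=\operatorname{diag}(w)^{1/2}K\operatorname{diag}(w)^{1/2},\qquad\phi(w)=\operatorname{tr}M(w)^{1/2}.$$
Define
$$\gamma=\max_w\phi(w),\qquad\omega=2\sqrt{\frac{m\max_eK_{ee}}\pi},\qquad\underline R=\frac1{2\gamma(\gamma+\min\{\gamma,\omega\})}.$$

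For nonempty $T\subseteq\mathcal E$, let $S(T)$ be the block of all pairs that occur in the comparisons of $T$. For $w>0$ and $M=M(w)$, put
$$\beta_T=\frac1\pi\int_0^\infty\frac{\det(M_T/t)}{\det(I+M/t)}\,\frac{dt}{\sqrt t}. \tag{5}$$
The *determinantal plan* $\alpha^w$ gives block $S(T)$ a weight proportional to $\beta_T$. The determinant discourages running nearly redundant comparisons together. Large values of $t$ produce small blocks, which estimate the dominant noise components. Small values produce large blocks, which estimate the rest.

The weights $w$ are found by balancing. Let $h_e(w)=(M(w)^{1/2})_{ee}/w_e$, so that $\sum_ew_eh_e(w)=\phi(w)$. Starting from the uniform vector $w^0$, define
$$w^{a+1}_e=w^a_e\,\frac{h_e(w^a)}{\phi(w^a)},\qquad\bar w^s=\frac1s\sum_{a=0}^{s-1}w^a. \tag{6}$$

**THEOREM 2.** *Under Assumptions 1–2, the following hold.*

*(a) Every plan has $R(\alpha)\le1/(2\gamma^2)$.*

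*(b) For every probability vector $w>0$,*
$$R(\alpha^w)\ge\varrho(w):=\frac1{2\big(\phi(w)+\min\{\phi(w),\omega\}\big)\max_eh_e(w)}.$$

*(c) For every $s\ge1$, $\varrho(\bar w^s)\ge q^{-1/s}\underline R$.*

*(d) Given an eigendecomposition of $M(w)$, a block can be drawn with probability proportional to $\alpha^w_S$ in an expected number of operations polynomial in $q$.*

*In particular,*
$$\frac1{4\gamma^2}\le\underline R\le R^*\le\frac1{2\gamma^2}.$$

Thus $O(\theta^{-1}\log q)$ eigendecompositions give a plan with rate at least $(\frac12-\theta)R^*$, for any covariance matrix.

**REMARK 1.** Both outer constants are sharp. Take $m=1$, $k=2$, a unit gap and $\Sigma=\operatorname{diag}(1,\tau^2)$. Then $\gamma^2=1+\tau^2$ and $R^*=1/(2(1+\tau)^2)$. The lower bound is attained at $\tau=1$, and the upper bound is approached as $\tau\to0$.

The next theorem shows that no other efficient method guarantees more.

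**THEOREM 3.** *Fix $\theta>0$, and consider rational inputs $(y,\Sigma)$ with $k=2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always outputs a plan with rate at least $(\frac12+\theta)R^*$. Unless $\mathrm{RP}=\mathrm{NP}$, no algorithm with polynomial expected time always samples blocks from such a plan.*

## 6 Selection Algorithm and its Convergence

Now let both $y$ and $\Sigma$ be unknown. The algorithm combines plug-in planning with a vanishing amount of forced exploration, as in Garivier and Kaufmann (2016). Call iteration $r$ *complete* if $r\le p+1$ or $r=\lfloor a^{3/2}\rfloor$ for an integer $a$.

**CRN Selection Algorithm**

1. Choose a family $\mathcal B$ that contains the singletons. Iteration $r=1,2,\dots$ uses seed $r$.

2. At a complete iteration, run all $p$ pairs. If $r\ge p+1$, update the plan.

   a. Compute the sample mean $\tilde y$ and sample covariance $\tilde\Sigma$ of the complete iterations. Use them in place of $(y,\Sigma)$ in steps b and c, with $s=\lceil r^{1/3}\rceil$.

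   b. Solve (4) to relative accuracy $1/s$.

   c. Compute $\bar w^s$ by (6). If $\varrho(\bar w^s)$ exceeds the value found in step b, adopt the determinantal plan. Otherwise adopt the plan from step b.

3. At any other iteration, draw a block with probability proportional to its weight in the current plan, and run it.

4. Stop when the next block would exceed the budget. Select by (1), with $\tilde\Sigma$ in place of $\Sigma$.

Almost surely $\tilde\Sigma$ is positive definite and $\tilde y$ has no ties, so these steps are well defined. Let $\hat\alpha^{(r)}_S$ be the number of runs of block $S$ in the first $r$ iterations, divided by the number of replications spent. Write $\eta_r=r^{-1/3}\sqrt{\log\log r}$.

**THEOREM 4.** *Under Assumptions 1–2, almost surely, all selections are correct for all large $r$, and*
$$R(\hat\alpha^{(r)})\ge\max\{R_{\mathcal B},\underline R\}-O(\eta_r).$$
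*This has the following consequences.*

*(a) If $\mathcal B$ contains all blocks, then $R(\hat\alpha^{(r)})\to R^*$, and every limit point of $\hat\alpha^{(r)}$ is rate-optimal. If different contexts are uncorrelated, the $m(2^k-1)$ blocks that lie within a context suffice.*

*(b) If $\mathcal B$ consists of the singletons, each update takes time polynomial in $p$ and $s$, and*
$$\liminf_{r\to\infty}R(\hat\alpha^{(r)})\ge\max\{R_{\rm ind},R^*/2\}.$$

*(c) If $\Sigma=\operatorname{diag}(\sigma_{i,j}^2)$, then for any $\mathcal B$, writing $i^*=i^*(\mathbf x_j)$, the shares satisfy*
$$\frac{\hat\alpha_{i^*,j}^2}{\sigma_{i^*,j}^2}-\sum_{i\ne i^*}\frac{\hat\alpha_{i,j}^2}{\sigma_{i,j}^2}\to0,\qquad\frac{(y_{i,j}-y_{i^*,j})^2}{\sigma_{i^*,j}^2/\hat\alpha_{i^*,j}+\sigma_{i,j}^2/\hat\alpha_{i,j}}\to2R^*$$
*for all $j$ and all $i\ne i^*$.*

Part (c) is the conclusion of Theorem 4 of Du et al. (2022). Here the algorithm reaches it without being told that the outputs are independent.

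**REMARK 2.** The quantity $R(\hat\alpha^{(r)})$ is the rate of the learned plan when it is held fixed. Holding the estimate $\tilde\Sigma$ fixed in (1) as well changes that rate by a factor $1-O(\eta_r)$; see Appendix D. Neither statement concerns the error exponent of the adaptive run. Li and Wan (2026, Theorem 1) show that, for independent normal outputs with unknown variances, every consistent procedure that converges to the optimal allocation at all configurations has exponent zero.

## 7 Examples

These examples are analytical; we report no numerical experiments.

### 7.1 A Common Noise Factor

Let design 1 be best in every context, with all gaps equal to one. Let the noise of pair $(i,j)$ be $\xi\,\mathbb I\{i\ne1\}+\tau\zeta_{i,j}$, where $\xi$ and the $\zeta_{i,j}$ are independent standard normals.

Under any plan, the difference of sample means in comparison $(i,j)$ has variance at least $1/(n\alpha_{i,j})$. Selection by sample means therefore has rate at most $1/(2q)$, with or without CRN. As $\tau\to0$, $K$ tends to the all-ones matrix and $\gamma\to1$, so $\underline R\ge\frac14-o(1)$. The gain is at least $(1-o(1))m(k-1)/2$.

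No instance has a gain above $mk$. Running every pair on every seed gives sample means the rate $1/(2p\max_eK_{ee})$. Since $\gamma^2\ge\max_eK_{ee}$, this is at least $R^*/p$.

### 7.2 Noise That Varies Smoothly with the Context

Let the contexts lie in $[0,1]^d$, with all gaps at least $\Delta$. Suppose that, in the $L^2$ norm, $\|\epsilon_{i,j}\|\le L$ and $\|\epsilon_{i,j}-\epsilon_{i,j'}\|\le L|\mathbf x_j-\mathbf x_{j'}|$. We bound $\gamma$ by the multilevel decomposition of Heinrich (2001).

Choose a representative context in each occupied dyadic cube, and write each noise as a telescoping sum along its representatives. The matrix with columns $\sqrt{w_e}\,c_e^\top\epsilon$ has nuclear norm $\phi(w)$. Its part at level $l$ has rank at most $k\min\{2^{dl},m\}$ and Frobenius norm at most $C_d2^{-l}L/\Delta$. Hence
$$\gamma\le C_d\frac L\Delta\sqrt k\,\sum_{l\ge0}2^{-l}\min\{2^{dl},m\}^{1/2}.$$
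For fixed $k,L,\Delta$, the rate $\underline R$ is therefore at least of order $1$ for $d=1$, $(\log m)^{-2}$ for $d=2$, and $m^{2/d-1}$ for $d\ge3$. In contrast, $R_{\rm ind}=O(1/m)$ when the gaps are bounded above and the variances below. The algorithm does not use the positions of the contexts.

### 7.3 Many Designs

Let $\kappa=\max_eK_{ee}/\lambda_{\min}(K)$. Uniform weights give $\gamma\ge\sqrt{q\lambda_{\min}(K)}$, so
$$\frac{R^*}{\underline R}\le1+\frac\omega\gamma\le1+2\sqrt{\frac\kappa{\pi(k-1)}}.$$
The polynomial-time plan is thus asymptotically optimal, with ratio one, whenever $\kappa=o(k)$. This holds uniformly in $m$.

## 8 Conclusions and Discussion

The convergence theorem for CR&S extends to common random numbers with unknown covariance. The optimal rate is determined to within a factor of two by a matrix square root. Determinantal sampling achieves that factor, and no efficient method guarantees a better one under standard complexity assumptions.

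Two questions remain open. Our hardness proof uses correlation across contexts, so a better approximation may exist when seeds are shared only within a context. Also, our algorithm begins with $p+1$ complete seeds, which is costly for large $p$. A smaller initial sample may suffice when $\Sigma$ has low effective rank.

## A Proof of Theorem 1

Let $J_n=\sum_S\lfloor n\alpha_S\rfloor J_S$, so that $J_n/n\to J(\alpha)$. Since $J_S\Sigma J_S=J_S$, we have $\hat y\sim N(y,J_n^{-1})$. The normal tail estimate gives
$$\tfrac1n\log\mathbb P(c_e^\top\hat y\le0)\to-\frac1{2c_e^\top J(\alpha)^{-1}c_e}.$$
Each measure lies between two positive constant multiples of $\max_e\mathbb P(c_e^\top\hat y\le0)$. This proves the first claim.

The second claim is a standard change of measure. Fix $e=(i,j)$ and a vector $y'$ that satisfies Assumption 1 and has $c_e^\top y'<0$. Let $F_n$ be the event that context $j$ does not select $i^*(\mathbf x_j)$. Consistency gives $\mathbb P_{y'}(F_n)\to1$. The data-processing inequality for relative entropy gives
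$$\tfrac12(y-y')^\top J_n(y-y')\ge\mathbb P_{y'}(F_n)\log\frac1{\mathbb P_y(F_n)}-\log2 .$$
The admissible vectors $z=y-y'$ are dense in $\{z:c_e^\top z\ge1\}$. Divide by $n$, let $n\to\infty$, and minimize over $z$ and $e$. ∎

## B Proof of Theorem 2

Regard the noise coordinates $\epsilon_u$ of one seed as vectors, with covariance as inner product. Equivalently, identify them with the columns of $\Sigma^{1/2}$. Then $P_S=\Sigma^{1/2}J_S\Sigma^{1/2}$ is the orthogonal projection onto $\operatorname{span}\{\epsilon_u:u\in S\}$. Put $v_e=\Sigma^{1/2}c_e$ and $\Psi(\alpha)=\sum_S\alpha_SP_S$. For a plan with positive shares,
$$\operatorname{tr}\Psi(\alpha)=1,\qquad\frac1{2R(\alpha)}=\max_ev_e^\top\Psi(\alpha)^{-1}v_e. \tag{7}$$
Let $B$ have columns $\sqrt{w_e}\,v_e$. Then $B^\top B=M(w)$, and the nuclear norm $\|B\|_*$ equals $\phi(w)$.

Write $\nu(dt)=dt/(\pi\sqrt t)$ on $(0,\infty)$. We use the formula $\int(\lambda+t)^{-1}\nu(dt)=\lambda^{-1/2}$ for $\lambda>0$.

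**LEMMA 1.** *The weights (5) satisfy*
$$\sum_T\beta_T[M_T^{-1}]=M^{-1/2},\qquad\sum_T\beta_T|T|=\operatorname{tr}M^{1/2}.$$

*Proof.* We have $\det(I+X)=\sum_{T\subseteq\mathcal E}\det X_T$, where the empty determinant is one. So $\mathbb P_t(T)=\det(M_T/t)/\det(I+M/t)$ is a probability law. Differentiating the expansion in the entries of $X$, at a positive definite $X$, gives
$$\det(I+X)\,(I+X)^{-1}=\sum_{T\ne\emptyset}\det(X_T)\,[X_T^{-1}].$$
At $X=M/t$ this reads
$$\sum_{T\ne\emptyset}\mathbb P_t(T)\,[M_T^{-1}]=(M+tI)^{-1}. \tag{8}$$
Each $\beta_T=\int\mathbb P_t(T)\,\nu(dt)$ is finite, because $\mathbb P_t(T)\le\min\{1,t^{-|T|}\det M_T\}$. Integrating (8) against $\nu$ gives the first identity. Multiplying it by $M$ and taking traces gives the second. ∎

**Part (a).** We may assume that the shares are positive. For any $w$, the Cauchy–Schwarz inequality for matrix norms gives
$$\phi(w)^2=\|B\|_*^2\le\|\Psi^{1/2}\|_F^2\,\|\Psi^{-1/2}B\|_F^2=\sum_ew_e\,v_e^\top\Psi^{-1}v_e\le\frac1{2R(\alpha)}.$$
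Maximize over $w$.

**Part (b).** Let $\Psi_0=\sum_T\beta_TP_{S(T)}$. It is positive definite, because $S(\mathcal E)$ contains every pair. The matrix $B[M_T^{-1}]B^\top$ is the projection onto $\operatorname{span}\{v_e:e\in T\}$, which lies in the range of $P_{S(T)}$. Lemma 1 therefore gives
$$\Psi_0\succeq BM^{-1/2}B^\top.$$
So $\Psi_0^{-1/2}BM^{-1/4}$ has operator norm at most one, which means $B^\top\Psi_0^{-1}B\preceq M^{1/2}$. The diagonal entries give $v_e^\top\Psi_0^{-1}v_e\le h_e(w)$. Since $\Psi(\alpha^w)=\Psi_0/\operatorname{tr}\Psi_0$, it remains by (7) to bound $\operatorname{tr}\Psi_0$.

Let $\mathcal E_j$ be the set of comparisons of context $j$. The size of $S(T)$ is $|T|$ plus the number of sets $\mathcal E_j$ that $T$ meets. By Lemma 1,
$$\operatorname{tr}\Psi_0=\phi(w)+\sum_j\int\mathbb P_t(T\cap\mathcal E_j\ne\emptyset)\,\nu(dt).$$
The last sum is at most $\phi(w)$, since $T$ meets at most $|T|$ of the sets $\mathcal E_j$.

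To bound it by $\omega$, put $a_j=\operatorname{tr}M_{\mathcal E_j}$. Fischer's determinant inequality gives
$$\mathbb P_t(T\cap\mathcal E_j=\emptyset)=\frac{\det(I+M_{\mathcal E\setminus\mathcal E_j}/t)}{\det(I+M/t)}\ge\frac1{\det(I+M_{\mathcal E_j}/t)}\ge e^{-a_j/t}.$$
Now $\int(1-e^{-a/t})\,\nu(dt)=2\sqrt{a/\pi}$, and $\sum_j\sqrt{a_j}\le\sqrt{m\operatorname{tr}M}\le\sqrt{m\max_eK_{ee}}$. So the sum is at most $\omega$, which proves (b).

**Part (c).** Let $F=K^{1/2}\operatorname{diag}(w)^{1/2}$, and let $b_e$ be column $e$ of $K^{1/2}$. Then $F^\top F=M$, and $F^\top(FF^\top)^{-1/2}F=M^{1/2}$. Hence
$$h_e(w)=b_e^\top(FF^\top)^{-1/2}b_e=\int b_e^\top\big(K^{1/2}\operatorname{diag}(w)K^{1/2}+tI\big)^{-1}b_e\ \nu(dt).$$
As in (2), the reciprocal of the integrand is a minimum of affine functions of $w$. It is thus positive and concave, so the integrand is log-convex. By Hölder's inequality, $h_e$ is log-convex too.

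The iterates (6) are positive probability vectors. Jensen's inequality and telescoping give
$$\log h_e(\bar w^s)\le\frac1s\sum_{a<s}\log h_e(w^a)=\frac1s\log\frac{w^s_e}{w_e^0}+\frac1s\sum_{a<s}\log\phi(w^a)\le\frac{\log q}s+\log\gamma .$$
Together with $\phi(\bar w^s)\le\gamma$, this proves (c). Letting $s\to\infty$ gives $R^*\ge\underline R$.

**Part (d).** Let $M$ have eigenvalues $\lambda_a$ and orthogonal eigenvector matrix $U$. The law $\mathbb P_t$ has the following representation (Hough et al. 2006; Kulesza and Taskar 2012). Form a set $\mathcal A$ by including each index $a$ independently with probability $\lambda_a/(\lambda_a+t)$. Then draw $T$ of size $|\mathcal A|$ with probability $(\det U_{T,\mathcal A})^2$, which takes polynomial time.

The measure $\frac{\lambda_a}{\lambda_a+t}\nu(dt)$ is $\sqrt{\lambda_a}$ times the law of $\lambda_aZ^2$, where $Z$ is standard Cauchy. So we proceed as follows.

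1. Choose $a$ with probability proportional to $\sqrt{\lambda_a}$, and set $t=\lambda_aZ^2$.
2. Put $a$ in $\mathcal A$, and include the other indices independently as above.
3. Accept with probability $1/|\mathcal A|$ and draw $T$. Otherwise start again.

Steps 1 and 2 give $(t,\mathcal A)$ a law proportional to $|\mathcal A|\,\mathbb P_t(\mathcal A)\,\nu(dt)$. The accepted $T$ therefore has law proportional to $\beta_T$. The expected number of trials is at most $q$. ∎

## C Proof of Theorem 3

A Label Cover instance consists of a bipartite graph $(V,E)$, a label set $\Lambda$, and a relation $\Pi_e\subseteq\Lambda^2$ for each edge. A labeling of $V$ satisfies $e$ if the labels of its endpoints form an element of $\Pi_e$.

**LEMMA 2** (Arora et al. 1998, Raz 1998; for biregular graphs, Feige 1998). *For each $\delta>0$ there is a finite $\Lambda$ for which it is NP-hard to distinguish between two kinds of biregular instances: those in which some labeling satisfies every edge, and those in which every labeling satisfies at most $\delta|E|$ edges.*

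Fix a large integer $A$ and take $\delta=1/(64A^4)$. Let the left and right degrees be $D_1$ and $D_2$. Replace each left vertex by $AD_1$ copies and each right vertex by $AD_2$ copies. Join all copies of adjacent vertices, with the original relation. Choosing a random copy of each vertex shows that the largest satisfiable fraction is unchanged. So we may assume that every vertex has degree $D=A\ell$ for an integer $\ell$. Then $\ell|V|=2|E|/A$.

**Construction.** A *node* is an element $(x,a)$ of $V\times\Lambda$. An *item* is a triple $(e,a,b)$ with $e=xx'$ and $(a,b)\in\Pi_e$. It is incident to the nodes $(x,a)$ and $(x',b)$. Number the items $f=1,2,\dots$, and put $\rho_f=(1,f,\dots,f^{\ell-1})^\top$. Any $\ell$ of these vectors are linearly independent.

Take independent standard normal variables $\xi_e$ and $g_e$ for each edge, and independent standard normal vectors $G_{x,a}\in\mathbb R^\ell$ for each node. For a large integer $L$, create the following contexts.

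| Context | Noise of the best design | Noise of the other design | Gap |
|---|---|---|---|
| edge $e$ | $Lg_e$ | $\xi_e+Lg_e$ | $1$ |
| item $f=(e,a,b)$ | $0$ | $\xi_e+L\rho_f^\top(G_{x,a}+G_{x',b})$ | $L^2$ |

Add an independent term $\zeta_u/L$, with $\zeta_u$ standard normal, to the noise of every pair $u$. Then $\Sigma$ is rational and positive definite. We identify an item with the non-best pair of its context.

The combination of the noises with coefficient vector $z$ is a sum of three orthogonal parts,
$$X(z)+L\,N(z)+\zeta(z)/L,$$
where $X$ collects the variables $\xi$, and $N$ collects the variables $g$ and $G$. The maps $X$ and $N$ have integer matrices of polynomial bit length that do not depend on $L$. Hence the minors of these matrices, and the reciprocals of the nonzero singular values of their submatrices, are at most $2^{\rm poly}$. All constants in the terms $O(1/L)$ below are bounded in this way. An $L$ of polynomial bit length therefore makes those terms negligible.

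In the notation of (7), an edge context has $v_e=\xi_e+O(1/L)$ and $\|v_e\|\ge1$. An item context has $\|v_f\|=O(1/L)$.

**Case 1: some labeling satisfies every edge.** For each edge $e$, let $f(e)$ be the item given by this labeling. The $N$-parts of these items involve one node per vertex, so they span a space of dimension at most $\ell|V|$. Choose $E_0\subseteq E$ whose items give a basis of that space.

Let $S_0$ consist of all the items $f(e)$, together with both pairs of each edge context in $E_0$. Then $|S_0|\le(1+4/A)|E|$. Writing $N_{f(e)}=\sum_{e'\in E_0}t_{ee'}N_{f(e')}$, we have
$$\epsilon_{f(e)}-\sum_{e'\in E_0}t_{ee'}\big(\epsilon_{f(e')}-v_{e'}\big)=\xi_e+O(1/L).$$
The left side lies in the range of $P_{S_0}$. So $\|(I-P_{S_0})v_e\|=O(1/L)$ for every edge.

Give $S_0$ the weight $a_0=(1-1/A)/|S_0|$ and the full block the weight $a_1=1/(Ap)$. Then $\Psi=a_0P_{S_0}+a_1I$, and every $v$ satisfies
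$$v^\top\Psi^{-1}v\le\|v\|^2/a_0+\|(I-P_{S_0})v\|^2/a_1 .$$
By (7),
$$2R^*\ge\frac{A-1}{(A+4)|E|}-O(1/L). \tag{9}$$

**Case 2: every labeling satisfies at most $\delta|E|$ edges.** A set $W$ of nodes *covers* an edge if it contains both nodes of some item of that edge. Call $W$ *dense* if it covers more than $\ell|W|/2$ edges.

*Step 1: removing dense sets.* Take a maximal family of dense sets whose underlying vertex sets are disjoint, and let $W^*$ be its union. It covers at least $D|W^*|/(2A)$ edges.

At most $|W^*|/(4A)$ vertices have more than $4A$ labels in $W^*$, and they touch at most $D|W^*|/(4A)$ edges. Give each vertex a uniformly random label from those it has in $W^*$, if any. Each of the remaining covered edges is satisfied with probability at least $1/(16A^2)$. Therefore
$$\frac{D|W^*|}{64A^3}\le\delta|E|,\qquad\text{that is,}\qquad D|W^*|\le\frac{|E|}A.$$
Let $E'$ be the set of edges that touch no vertex of $W^*$. Then $|E'|\ge(1-1/A)|E|$. By maximality of the family,
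$$\text{every node set }W\text{ covers at most }\ell|W|/2\text{ edges of }E'. \tag{10}$$

*Step 2: a dimension bound.* Fix a block $S$, and restrict $X$ and $N$ to coefficient vectors supported on $S$. Put $Z_0=\ker N$ and $U'=\operatorname{span}\{\xi_e:e\in E'\}$. Let $U_0$ be the orthogonal projection of $X(Z_0)$ onto $U'$. We claim that $\dim U_0\le|S|/2$.

Let $t_1$ be the number of edge contexts with both pairs in $S$. Vectors in $Z_0$ vanish on all other edge contexts, because $g_e$ occurs only in context $e$. Let $W$ be the set of nodes of those items on which some vector of $Z_0$ is nonzero. By (10),
$$\dim U_0\le t_1+\ell|W|/2 .$$

At each node of $W$ there is a nontrivial linear relation among the vectors $\rho_f$ of its incident items in $S$. There are thus more than $\ell$ such items, and their vectors span $\mathbb R^\ell$. Keep only the variables $g_e$ and the variables $G_{x,a}$ on the side of the graph containing at least half of $W$. Each item has exactly one node on that side, so
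$$\operatorname{rank}N\ge t_1+\ell|W|/2\ge\dim U_0 .$$
Also $\dim U_0\le\dim Z_0=|S|-\operatorname{rank}N$. Adding these two bounds proves the claim.

*Step 3: the rate.* Consider a unit vector in the range of $P_S$, with coefficients $z=z_0+z_1$, where $z_0\in Z_0$ and $z_1\perp Z_0$. Then $L\|N(z_1)\|\le1$, so $\|X(z_1)\|=O(1/L)$. The space $X(Z_0)$ is orthogonal to $U'\ominus U_0$. Hence the unit vector has a component of size $O(1/L)$ in $U'\ominus U_0$. It follows that
$$\sum_{e\in E'}\|P_Sv_e\|^2\le\dim U_0+O(1/L)\le|S|/2+O(1/L).$$
For an edge context, $(v_e^\top\Psi v_e)(v_e^\top\Psi^{-1}v_e)\ge\|v_e\|^4\ge1$. So every plan has $2R(\alpha)\le v_e^\top\Psi(\alpha)v_e$. Averaging over $E'$ and using $\sum_S|S|\alpha_S=1$ gives
$$2R^*\le\frac A{2(A-1)|E|}+O(1/L). \tag{11}$$

**Conclusion.** The ratio of the main terms in (9) and (11) tends to 2 as $A\to\infty$. For $A$ large in terms of $\theta$, a plan with rate at least $(\frac12+\theta/2)R^*$ in Case 1 exceeds the bound of Case 2. The rate of an explicit rational plan can be computed exactly from (2). Lemma 2 now proves the first assertion.

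Next suppose that blocks can be sampled from a plan $\alpha$, and fix a small rational $\eta>0$. Let $\bar P$ be the average of $P_S$ over $H=\lceil4p^3/\eta^2\rceil$ independent draws. Its mean is $b\Psi(\alpha)$, where $b=\mathbb E|S|\ge1$, and $\mathbb E\|\bar P-b\Psi(\alpha)\|_F^2\le p/H$. With probability at least $3/4$ this norm is at most $\eta/p$. In that event,
$$\bar P+(\eta/p)I\succeq b\Psi(\alpha),\qquad\operatorname{tr}\big(\bar P+(\eta/p)I\big)\le b+2\eta .$$
The sampled blocks and the full block thus form an explicit plan with rate at least $R(\alpha)/(1+2\eta)$. For small $\eta$, testing its rate against (11) distinguishes the two cases with one-sided error. Truncating the running time gives $\mathrm{RP}=\mathrm{NP}$. ∎

## D Proof of Theorem 4

Put $R_0=\max\{R_{\mathcal B},\underline R\}>0$. All statements below hold almost surely.

**The current plans.** The complete iterations are fixed in advance, and the number of them up to iteration $r$ is of order $r^{2/3}$. By the law of the iterated logarithm, $\tilde y-y$ and $\tilde\Sigma-\Sigma$ are $O(\eta_r)$. For large $r$, the estimated best designs are therefore correct and the estimated gaps have relative error $O(\eta_r)$. In addition,
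$$(1-O(\eta_r))\Sigma\preceq\tilde\Sigma\preceq(1+O(\eta_r))\Sigma. \tag{12}$$
Bounds of this form pass to principal submatrices and to their inverses. By (2), the estimated rate function is $(1+O(\eta_r))R$, uniformly over plans.

A bound like (12) also holds for $K$. Since the matrix square root is monotone, the estimates of $\gamma$, $\omega$ and $\underline R$ have relative error $O(\eta_r)$. The planning errors $1/s$ and $1-q^{-1/s}$ are $O(r^{-1/3})$. Applying Theorem 2(b) and (c) to the estimates shows that the plan $\alpha^r$ in force at iteration $r$ satisfies
$$R(\alpha^r)\ge R_0-O(\eta_r).$$

**The realized plan.** At an iteration $t$ that is not complete, block $S$ has conditional probability $b_t\alpha^t_S$, where $b_t\in[1,p]$ is the conditional expected block size. Let
$$\bar\alpha^r=\frac{\sum_tb_t\alpha^t}{\sum_tb_t},$$
with sums over the iterations $t\le r$ that are not complete. Concavity gives $R(\bar\alpha^r)\ge R_0-O(\eta_r)$. In particular, the shares of $\bar\alpha^r$ are eventually bounded away from zero.

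By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the number of draws of each block $S$ is $\sum_tb_t\alpha_S^t+O(\sqrt{r\log r})$. Complete iterations add $O(r^{2/3})$ runs. Thus $\hat\alpha^{(r)}=\bar\alpha^r+O(r^{-1/3})$. The Lipschitz property noted after (3) gives
$$R(\hat\alpha^{(r)})\ge R_0-O(\eta_r).$$

**The selections.** Write $\tilde J_S=[\tilde\Sigma_S^{-1}]$. The final estimator satisfies
$$\hat y-y=\Big(\sum_{l\le r}\tilde J_{S_l}\Big)^{-1}\sum_S\tilde J_S\sum_{l\le r}\mathbb I\{S_l=S\}\,\epsilon_l .$$
Each innermost sum is a martingale whose increments have bounded variance, so it is $o(r)$. The matrices $\tilde J_S$ converge. The inverse is $O(1/r)$ by (3) and (12), since the shares are bounded below. Hence $\hat y\to y$, and Assumption 1 makes all selections eventually correct.

**Parts (a)–(c).** With all blocks, $R_{\mathcal B}=R^*$, and continuity of $R$ gives the claim about limit points. If different contexts are uncorrelated, $J_S$ is the sum of the matrices of the parts of $S$ in each context. Splitting blocks by context then changes neither cost nor rate. This proves (a).

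With singletons, (4) is a convex program of polynomial size, and (6) requires $s$ eigendecompositions. Also $R_{\mathcal B}=R_{\rm ind}$, and $\underline R\ge R^*/2$ by Theorem 2. This proves (b).

For diagonal $\Sigma$, we have $J(\alpha)=\operatorname{diag}(\alpha_u/\sigma_u^2)$. So $R$ is the rate function of Du et al., and $R_{\mathcal B}=R^*$. Every limit point of the shares is therefore positive and optimal. By Theorem 3 of Du et al. (2022), at an optimum the first expression in (c) vanishes and the second has the same value for all comparisons. By (2), that value is $2R^*$. This proves (c). ∎

**The claim in Remark 2.** Fix a plan and $\tilde\Sigma$, and let $\tilde J=\sum_S\alpha_S\tilde J_S$. The estimator is then normal and unbiased, and $n$ times its covariance tends to
$$\tilde J^{-1}\Big(\sum_S\alpha_S\tilde J_S\Sigma\tilde J_S\Big)\tilde J^{-1}.$$
By (12) and $\tilde J_S\tilde\Sigma\tilde J_S=\tilde J_S$, this matrix lies between $(1-O(\eta_r))J(\alpha)^{-1}$ and $(1+O(\eta_r))J(\alpha)^{-1}$. The tail estimate of Appendix A gives the claim. ∎
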